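\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\M}{\mathbf{M}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\per}{per}

\title{Optimal lower bounds for cooperative inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cooperative Index $\CI$ is the probability that a cooperating teacher and learner communicate successfully. Earlier work showed that $\CI\ge 1/d$ for a model with $d$ positive diagonals, and left open the problem of bounding $\CI$ by cross ratios. We find the optimal bounds of both kinds. The best bound in terms of $d$ is exactly $1/k$ whenever $d$ lies between $k!$ and the number of derangements of $k+1$ objects, and it is asymptotic to $\log\log d/\log d$. For models with $n$ concepts, the optimal trade-off between $\CI$ and $\frac1n\log d$ is a polygon whose corners are Schrijver's constants. We also determine the optimal trade-off when $d$ is replaced by the sum of the cross ratios to a largest diagonal. In particular, if one diagonal weighs as much as all the others together, then $\CI\ge1/4$ in every dimension. The constant $1/4$ is optimal, and the guarantee drops to zero for agents that are any less greedy than Bayesian ones.
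\end{abstract}

\section{Introduction}

People learn much of what they know from others who are trying to be understood. Models of pragmatic language use \citep{FG12} and of pedagogy \citep{SGG14} describe this by a recursion in which a teacher and a learner each reason about the other. Similar recursions appear in machine learning, in teaching by demonstration \citep{Ho16} and in value alignment \citep{HM16}. \citet{Yang18} identified the recursion with Sinkhorn iteration on a matrix $\M$ shared by the agents, and measured its success by the Cooperative Index $\CI(\M)$.

Which properties of $\M$ guarantee effective communication? For an $n\times n$ model with $d$ positive diagonals, \citet{WPS19} proved that $\CI(\M)\ge1/n$ and $\CI(\M)\ge 1/d$, and gave a third bound from the number of positive elements. We know of no later improvement. These bounds see only the zeros of $\M$, whereas the outcome of cooperative inference is determined by the cross ratios. The supplement of the same paper poses the problem of finding bounds from cross ratios.

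This paper contributes four results, each a lower bound with matching examples.
(a)~Section~\ref{sec:anysize} proves that $\CI\ge1/k$ whenever $d$ is at most the derangement number $D_{k+1}\approx(k+1)!/e$. Thus $1/d$ improves to about $\log\log d/\log d$, and no further.
(b)~Section~\ref{sec:knownsize} finds the optimal bound in terms of $\frac1n\log d$. Any subexponential number of diagonals gives $\CI\ge 1/2-o(1)$. Section~\ref{sec:rect} extends (a) and (b) to rectangular models.
(c)~Section~\ref{sec:sum} finds the optimal bound in terms of the sum of the cross ratios. It requires no zeros, and the constant $1/2$ becomes $1/4$.
(d)~Section~\ref{sec:dominant} determines the exact guarantee provided by a dominant diagonal, for every degree of greediness of the agents.
Section~\ref{sec:connections} relates the results to perfect matchings, information diagrams and belief propagation, and Section~\ref{sec:conclusion} lists what remains open.

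\section{Overview and Background}\label{sec:background}

A model is a non-negative matrix $\M$ whose rows are data and whose columns are concepts. Except in Section~\ref{sec:rect}, it is $n\times n$. We write $J_n$ for the all-ones matrix, and $Q\prec A$ if $Q$ vanishes wherever $A$ does. For a vector or matrix $P$, we let $\|P\|^2$ be the sum of its squared elements and $H(P)$ the sum of $-p\log p$ over its elements. Logarithms are natural and $0\log0=0$.

\begin{definition}
A permutation $\sigma$ determines a \textbf{diagonal} of $\M$, with product $\pi_\sigma=\prod_i m_{i\sigma(i)}$. The diagonal is \textbf{positive} if $\pi_\sigma>0$, and \textbf{leading} if $\pi_\sigma$ is maximal. The quotients $\pi_\sigma/\pi_{\sigma'}$ for positive diagonals are the \textbf{cross ratios} of $\M$. The number of positive diagonals is $d(\M)$, and the permanent is $\per\M=\sum_\sigma\pi_\sigma$.
\end{definition}

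We always assume $d(\M)\ge1$. Under uniform priors, cooperative inference alternately normalizes the rows and the columns of $\M$. This is \textbf{Sinkhorn iteration} (SK). It converges to a doubly stochastic matrix $\Phi(\M)=X\overline{\M}Y$. Here $X$ and $Y$ are positive diagonal matrices, and $\overline\M$ keeps only those elements of $\M$ that lie on a positive diagonal \citep{SK67,WPS19}. Hence $\M$ and $\Phi(\M)$ have the same positive diagonals and the same cross ratios. A doubly stochastic $P$ satisfies $\Phi(P)=\overline P=P$.

\begin{definition}[\citealp{Yang18}]
The \textbf{Cooperative Index} of $\M$ is $\CI(\M)=\frac1n\|\Phi(\M)\|^2\in[\frac1n,1]$.
\end{definition}

We use four results from the literature. Let $G(1)=1$ and $G(k)=(1-1/k)^{k-1}$. Then
\begin{equation}\label{eq:G}
\log G(k)=-1+\sum_{\nu\ge1}\frac{k^{-\nu}}{\nu(\nu+1)},\qquad \prod_{k=1}^nG(k)=\frac{n!}{n^n},
\end{equation}
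so in particular $G$ is decreasing.

\begin{thm}[{\citealp[Corollary 2.7]{Gur08}}]\label{thm:vdw}
If $P$ is doubly stochastic and has $C_j$ positive elements in column $j$, then $\per P\ge\prod_{j=1}^nG(\min\{j,C_j\})\ge n!/n^n$.
\end{thm}

\begin{thm}[\citealp{Sch98,Gur11,GS14}]\label{thm:bethe}
If $A$ is non-negative and $Q\prec A$ is doubly stochastic, then
\[
\log\per A\ge\sum_{q_{ij}>0}\Big(q_{ij}\log\frac{a_{ij}}{q_{ij}}+(1-q_{ij})\log(1-q_{ij})\Big).
\]
\end{thm}

\begin{thm}[\citealp{Wan06}]\label{thm:wanless}
For each $k\ge1$ there are $(0,1)$-matrices $A$ of orders $n\to\infty$, with all row and column sums equal to $k$, such that $(\per A)^{1/n}\to kG(k)$.
\end{thm}

\begin{thm}[\citealp{HT01}]\label{thm:HT}
Let $q$ be a probability vector with $\|q\|^2=\frac{\theta}{k}+\frac{1-\theta}{k+1}$, where $k\ge 1$ is an integer and $\theta\in[0,1]$. Then $H(q)\ge\theta\log k+(1-\theta)\log(k+1)$.
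\end{thm}

\section{Lower bounds from positive diagonals}

A positive diagonal is a one-to-one code on which the agents could settle. We ask how much a given number of competing codes can harm communication.

\subsection{Models of Arbitrary Size}\label{sec:anysize}

\begin{definition}
The \textbf{optimal bound} for $d$ diagonals is $f(d)=\inf\{\CI(\M):d(\M)\le d\}$, where $\M$ ranges over square matrices of all sizes.
\end{definition}

The known bound is $f(d)\ge1/d$. Our starting point is the scaling argument of \citet{LSW00}, written in terms of entropy as in \citet{CK09}.

\begin{lemma}\label{lem:entropy}
Let $P$ and $Q\prec P$ be doubly stochastic, and let $A$ be the $(0,1)$-matrix with the same zeros as $P$. Then $d(P)\ge e^{H(Q)}\per\Phi(A)$.
\end{lemma}

\begin{proof}
Since $\overline A=A$, the matrix $S=\Phi(A)$ has elements $s_{ij}=x_ia_{ij}y_j$. Every positive diagonal of $S$ has product $\pi=\prod_ix_i\prod_jy_j$, so $\per S=d(P)\pi$. By Gibbs' inequality in each row, $\log\pi=\sum q_{ij}\log s_{ij}\le-H(Q)$.
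\end{proof}

Take $Q=P=\Phi(\M)$ and put $\kappa=1/\CI(\M)$. Jensen's inequality gives $H(P)\ge n\log\kappa$, so Theorem~\ref{thm:vdw} yields
\begin{equation}\label{eq:basic}
d(\M)\ge n!\,(\kappa/n)^n .
\end{equation}
For fixed $\kappa\ge e$ the right side increases with $n$, because consecutive values have ratio $\kappa(1+1/n)^{-n}>1$. Small models are therefore the critical ones.

Let $D_n$ be the number of permutations of $n$ objects with no fixed point. Thus $D_2,D_3,\ldots=1,2,9,44,265,\ldots$, and $|D_n-n!/e|<1/(n+1)$. At $\kappa=n-1$, Inequality~\eqref{eq:basic} falls short of $D_n$ by a factor of about $1-\frac1{2n}$. The next proposition closes this gap, by applying Lemma~\ref{lem:entropy} to a least squares solution $Q$.

\begin{prop}\label{prop:critical}\footnote{Proofs that do not appear in the main text are in the Supplemental Material.}
If $n\ge4$ and $\M$ is an $n\times n$ matrix with $\CI(\M)<1/(n-1)$, then $d(\M)>D_n$.
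\end{prop}

Together with \eqref{eq:basic}, this gives our first main result.

\begin{thm}\label{thm:derangement}
Let $k\ge1$. If $d(\M)\le D_{k+1}$, then $\CI(\M)\ge1/k$. Consequently,
\[
f(d)=1/k\qquad\text{for all }\ k!\le d\le D_{k+1}.
\]
\end{thm}

\begin{proof}
For $k\le2$ we have $D_{k+1}=k$, so the bound $\CI\ge1/d$ applies. Let $k\ge3$ and suppose $\CI(\M)<1/k$. Then $n\ge k+1$. If $n=k+1$, Proposition~\ref{prop:critical} gives $d(\M)>D_{k+1}$. If $n\ge k+2$, then \eqref{eq:basic} and its monotonicity give
\[
d(\M)\ge(k+2)!\Big(1-\frac2{k+2}\Big)^{k+2}\ge5\Big(\frac35\Big)^5(k+1)!>\frac38(k+1)!\ge D_{k+1}.
\]
Finally, $J_k$ has $k!$ positive diagonals and index $1/k$.
\end{proof}

\begin{example}
Since $9!\le10^6\le D_{10}=1334961$, we have $f(10^6)=1/9$. The earlier bound gives $10^{-6}$.
\end{example}

\begin{example}
For $k\ge2$, the threshold $D_{k+1}$ cannot be raised to $D_{k+1}+D_k=(1+O(1/k))D_{k+1}$. Let $P=(J_{k+1}-I)/k$, which has index $1/k$, and let $R$ be a permutation matrix with exactly one fixed point. Then $\langle P,R\rangle=1<\|P\|^2$. So for small $\epsilon>0$ the matrix $(1-\epsilon)P+\epsilon R$ has index below $1/k$, and it has $D_{k+1}+D_k$ positive diagonals.
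\end{example}

So $f$ is a staircase. The passage from one step to the next can also be described.

\begin{prop}\label{prop:staircase}
Uniformly for $k!\le d\le(k+1)!$,
\[
\frac1{f(d)}=\max\Big\{k,\ k+1-\log\frac{(k+1)!}{d}\Big\}+O(1/k).
\]
In particular, $f(d)=(1+o(1))\log\log d/\log d$ as $d\to\infty$.
\end{prop}

\begin{remark}
The third bound of \citet{WPS19} is $\CI(\M)\ge1/(1+\delta)$ with $\delta=\eta-2n+\tau$, where $\eta$ counts positive elements and $\tau$ counts indecomposable components. For $\M=\overline\M$, an elementary argument improves it to $1/(1+\sqrt\delta)$, with equality for every $J_n$. Indeed, $\kappa=1/\CI(\M)$ satisfies $\kappa\le n$, and $\kappa\le\eta/n$ by Cauchy--Schwarz. If $\kappa>2$, then $\delta\ge n(\kappa-2)+1\ge(\kappa-1)^2$. If $\kappa\le2$, only $\delta=0$ needs checking, and there the two bounds agree.
\end{remark}

\subsection{Models of Known Size}\label{sec:knownsize}

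The extremal models above are small. A large model needs exponentially many diagonals before its index falls appreciably below $1/2$. We now find the exact exponent.

\begin{definition}
Let $\Lambda:(0,1]\to[0,\infty)$ be linear on each interval $[\frac1{k+1},\frac1k]$, with $\Lambda(1/k)=\log(kG(k))$. For a probability vector $p$, the \textbf{Bethe entropy} is $B(p)=\sum_jb(p_j)$, where $b(t)=-t\log t+(1-t)\log(1-t)$.
\end{definition}

The values of $\Lambda$ at $1,\frac12,\frac13,\frac14$ are $0,0,\log\frac43,\log\frac{27}{16}$. By \eqref{eq:G}, its corners lie on the convex curve $c\mapsto-\log c-1+\sum_{\nu\ge1}\frac{c^\nu}{\nu(\nu+1)}$. Hence $\Lambda$ is convex, and it is non-increasing because its last piece is flat.

\begin{lemma}\label{lem:row}
Every probability vector $p$ satisfies $B(p)\ge\Lambda(\|p\|^2)$.
\end{lemma}

\begin{proof}
The function $\Lambda$ is the supremum of its linear pieces $c\mapsto\alpha-\beta c$, each of which has $\beta\ge0$. Fix one, and put $\varphi(t)=b(t)+\beta t^2$. We must show that $\sum_j\varphi(p_j)\ge\alpha$. If $p$ is uniform on $k$ points, the sum is $\Lambda(1/k)+\beta/k\ge\alpha$. So it suffices to find a minimizer of the sum over the simplex that is uniform on its support.

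Suppose a minimizer has two coordinates $0<x<y$. If $x+y=1$, then $B(p)=0$, and $(\frac12,\frac12)$ does at least as well. Now let $x+y<1$. Moving mass between the two coordinates shows that $\varphi'(x)=\varphi'(y)$ and $\varphi''(x)+\varphi''(y)\ge0$. Since $\varphi''''(t)=2(1-t)^{-3}-2t^{-3}$, two integrations by parts give
\[
0\le\frac{y-x}2\big(\varphi''(x)+\varphi''(y)\big)-\int_x^y\varphi''(t)\,dt
=\int_x^y(t-x)(y-t)\Big(\frac1{(1-t)^3}-\frac1{t^3}\Big)dt .
\]
The weight $(t-x)(y-t)$ is invariant under $t\mapsto x+y-t$, so we may replace $t^{-3}$ by $(x+y-t)^{-3}$. As $x+y-t<1-t$, the integral is negative, a contradiction.
\end{proof}

\begin{thm}\label{thm:polygon}
Every $n\times n$ matrix $\M$ satisfies
\[
\tfrac1n\log d(\M)\ge\Lambda(\CI(\M)).
\]
Conversely, for every $c\in(0,1]$ there are $(0,1)$-matrices of orders $n\to\infty$ with $\CI(\M)\to c$ and $\frac1n\log d(\M)\to\Lambda(c)$.
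\end{thm}

\begin{proof}
Let $P_1,\dots,P_n$ be the rows of $P=\Phi(\M)$. Apply Theorem~\ref{thm:bethe}, with $Q=P$, to the $(0,1)$-matrix with the same zeros as $P$. By Lemma~\ref{lem:row} and convexity,
\[
\log d(\M)\ge\sum_iB(P_i)\ge\sum_i\Lambda(\|P_i\|^2)\ge n\Lambda(\CI(\M)).
\]
For the converse, write $c=\frac\theta k+\frac{1-\theta}{k+1}$. Take direct sums of copies of the matrices in Theorem~\ref{thm:wanless} for $k$ and for $k+1$, so that the fraction of rows of the first kind tends to $\theta$. The blocks have indices $\frac1k$ and $\frac1{k+1}$, and both $n\,\CI$ and $\log d$ are additive over blocks.
\end{proof}

The linear piece of $\Lambda$ on $[\frac13,\frac12]$ gives a convenient form.

\begin{cor}\label{cor:half}
Every $n\times n$ matrix satisfies $\displaystyle\CI(\M)\ge\frac12-\frac{\log d(\M)}{6n\log(4/3)}$, and neither constant can be improved.
\end{cor}

For instance, a model with $100$ concepts and $10^6$ positive diagonals has index above $0.41$.

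\subsection{Rectangular Models}\label{sec:rect}

Let $\M$ be $m\times n$ with $m\ge n$ and no zero row. A positive diagonal now consists of $n$ positive elements, one in each column, lying in distinct rows. SK iteration converges to a pair $(\LL,\TT)$, where $\LL$ is row normalized, $\TT$ is column normalized, and each is the normalization of the other. Up to permutations the pair is block diagonal, and $\TT$ has constant row sums on each block \citep{WPS19}. The index is $\CI(\M)=\frac1n\sum_{ij}l_{ij}t_{ij}$.

\begin{prop}\label{prop:rect}
If such an $\M$ has a positive diagonal, then $\frac1n\log d(\M)\ge\Lambda(\CI(\M))$, and $d(\M)\le D_{k+1}$ implies $\CI(\M)\ge1/k$.
\end{prop}

Thus surplus data do not make either worst case worse.

\section{Lower bounds from cross ratios}

A model without zeros has $n!$ positive diagonals, even if nearly all of them are negligible. We therefore count each diagonal with its weight.

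\begin{definition}
The \textbf{cross ratio sum} of $\M$ is
\[
w(\M)=\sum_\sigma\frac{\pi_\sigma}{\pi_{\sigma^*}}=\frac{\per\M}{\pi_{\sigma^*}},
\]
where $\sigma^*$ is a leading diagonal.
\end{definition}

We have $1\le w(\M)\le d(\M)$ and $w(\Phi(\M))=w(\M)$. For $(0,1)$-matrices, $w=d$.

\begin{example}\label{eg:cycle}
Let $\M=I+tR$, where $R$ is the matrix of an $n$-cycle and $0<t<1$. Then $w(\M)=1+t^n$, while $\Phi(\M)=\M/(1+t)$ and $\CI(\M)=(1+t^2)/(1+t)^2$. So $w$ can be arbitrarily close to $1$ while the index is arbitrarily close to $1/2$.
\end{example}

Corollary~\ref{cor:half} might suggest that this example is the worst case. We will see that the correct constant is $1/4$.

\subsection{The Optimal Trade-off}\label{sec:sum}

Define
\[
g(x)=\log\frac{1-x}{x}-1+\frac{x}{1-x}\quad\text{for }0<x\le\tfrac12,\qquad g(x)=0\quad\text{for }\tfrac12\le x\le1 .
\]
This function is continuous. It is strictly decreasing on $(0,\frac12]$, where $g'(x)=\frac{2x-1}{x(1-x)^2}$.

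\begin{thm}\label{thm:cross}
Every $n\times n$ matrix $\M$ satisfies
\[
\tfrac1n\log w(\M)\ge g\big(\sqrt{\CI(\M)}\big).
\]
Conversely, for $x\in(0,1]$ the matrix $\M_x=xI+(1-x)J_n/n$ has
\[
\CI(\M_x)=x^2+\frac{1-x^2}{n},\qquad w(\M_x)\le e\sqrt n\,e^{ng(x)} .
\]
So the bound is attained in the limit $n\to\infty$ at every value of the index.
\end{thm}

\begin{proof}
Let $P=\Phi(\M)$, with columns permuted so that the main diagonal is leading. Put $u_i=1-p_{ii}\in[0,1)$ and $x=\frac1n\sum_ip_{ii}$. Since $x^2\le\CI(\M)$, it suffices to prove $\log w(\M)\ge ng(x)$. We may assume $x<1/2$.

For $\alpha\in(0,1)$, apply Theorem~\ref{thm:bethe} with $A=P$ and $Q=(1-\alpha)I+\alpha P$. As $(1-q)\log(1-q)\ge-q$, the elements $j\ne i$ of row $i$ contribute at least $-\alpha u_i\log\alpha-\alpha u_i$. The element $j=i$ contributes $(1-\alpha u_i)\log\frac{1-u_i}{1-\alpha u_i}+\alpha u_i\log(\alpha u_i)$. Subtracting $\sum_i\log(1-u_i)$, we obtain
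\[
\log w(\M)\ge\sum_i\psi(u_i),\qquad
\psi(u)=\alpha u\log\frac u{1-u}-(1-\alpha u)\log(1-\alpha u)-\alpha u .
\]
Now $\psi''(u)=\frac{\alpha}{u(1-u)^2}-\frac{\alpha^2}{1-\alpha u}\ge0$, because $1-\alpha u\ge u(1-u)^2$. Hence $\log w(\M)\ge n\psi(1-x)$. Put $t=(1-x)/x$ and choose $\alpha=(1-2x)/(1-x)^2$. Then $\alpha(1-x)=1-1/t$, and $\psi(1-x)=\log t-1+1/t=g(x)$.

For the converse, $\M_x$ is doubly stochastic, which gives its index. It is proportional to $I+tJ_n/n$, whose main diagonal has product at least $1$. For $x\le1/2$, the bound $n!\le e\sqrt n(n/e)^n$ gives
\[
w(\M_x)\le\per\Big(I+\frac tnJ_n\Big)=\sum_{j=0}^n\frac{n!}{(n-j)!}\Big(\frac tn\Big)^j\le n!\Big(\frac tn\Big)^ne^{n/t}\le e\sqrt n\,e^{ng(x)} .
\]
For $x>1/2$, the permanent is at most its value at $t=1$.
\end{proof}

\begin{cor}\label{cor:cross}
If $w(\M)=e^{o(n)}$, then $\CI(\M)\ge1/4-o(1)$. Over matrices of all sizes,
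\[
\inf\{\CI(\M):w(\M)\le W\}=\Big(\frac12+o(1)\Big)\frac{\log\log W}{\log W}\qquad\text{as }W\to\infty .
\]
\end{cor}

\begin{proof}
The first claim holds because $g$ is positive and decreasing on $(0,\frac12)$. For the second, $\kappa=1/\CI(\M)$ is at most $n$, so $\log w(\M)\ge\kappa g(\kappa^{-1/2})=(\frac12-o(1))\kappa\log\kappa$ as $\kappa\to\infty$. Conversely, for $x=(n\log n)^{-1/2}$ we have $\CI(\M_x)=(1+o(1))/n$ and $\log w(\M_x)\le(\frac12+o(1))n\log n$.
\end{proof}

In both statements, passing from $d$ to $w$ costs a factor of exactly two.

\subsection{Models with a Dominant Diagonal}\label{sec:dominant}

The condition $w(\M)\le2$ says that one diagonal weighs at least as much as all the others together. Under this condition the error term in Corollary~\ref{cor:cross} disappears. We prove this in the more general setting of \citet{WWPS20}, where agents with \textbf{greediness} $\lambda>0$ run SK iteration on $\M^{[\lambda]}=(m_{ij}^\lambda)$. Cooperative inference is the Bayesian case $\lambda=1$.

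\begin{definition}
Consider random pairs $(U,K)$ that take finitely many values in $[0,1)\times\{1,2,\dots\}$. Such a pair is \textbf{$\lambda$-admissible} if
\begin{equation}\label{eq:admissible}
\E\Big[U\log\frac U{1-U}+(\lambda-1)\,U\log K\Big]\le0 .
\end{equation}
Its \textbf{value} is $\E[(1-U)^2+U^2/K]$. Let $c(\lambda)$ be the infimum of the values of $\lambda$-admissible pairs.
\end{definition}

The pair describes a typical row of the SK limit. That row keeps mass $1-U$ on the leading diagonal and spreads the rest evenly over $K$ other concepts. The next two propositions show that this description loses nothing.

\begin{prop}\label{prop:lower}
If $\lambda\ge1$ and $w(\M)\le2$, then $\CI(\M^{[\lambda]})$ is the value of a $\lambda$-admissible pair.
\end{prop}

\begin{prop}\label{prop:layers}
For all $\lambda>0$ and $\epsilon>0$ there is a matrix $\M$ with $w(\M)\le1+\epsilon$ and $\CI(\M^{[\lambda]})\le c(\lambda)+\epsilon$.
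\end{prop}

The construction thickens the cycle of Example~\ref{eg:cycle} into a long ring of layers. A competing diagonal must travel around the whole ring, so its weight is tiny, although every row is ambiguous.

\begin{thm}\label{thm:dominant}
For every $\lambda>0$ and every $W\in(1,2]$,
\[
\inf\{\CI(\M^{[\lambda]}):w(\M)\le W\}=c(\lambda),
\]
where $\M$ ranges over square matrices of all sizes. The function $c$ is non-decreasing, and
\[
c(\lambda)=0\ \text{ for }\lambda<1,\qquad c(1)=\frac14,\qquad \frac12-\frac1{\lambda-1}\le c(\lambda)\le\frac12\ \text{ for }\lambda>1 .
\]
In particular, $w(\M)\le2$ implies $\CI(\M)\ge1/4$, and no hypothesis $w(\M)\le1+\epsilon$ with $\epsilon>0$ implies a larger constant.
\end{thm}

\begin{proof}
Condition~\eqref{eq:admissible} becomes stricter as $\lambda$ grows, so $c$ is non-decreasing. If $\lambda<1$, any constant $U$ is admissible with a large enough constant $K$. Letting $U\to1$ and $K\to\infty$ gives $c(\lambda)=0$. The formula for the infimum now follows from Propositions~\ref{prop:lower} and~\ref{prop:layers}.

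Let $\lambda=1$. The function $u\log\frac u{1-u}$ is convex, and positive for $u>1/2$. So \eqref{eq:admissible} forces $\E U\le1/2$, and the value is at least $(1-\E U)^2\ge1/4$. The constant pairs $(\frac12,K)$ have values tending to $1/4$.

Let $\lambda>1$. The constant pair $(\frac12,1)$ has value $1/2$. Since $u\log\frac u{1-u}\ge-1/e$, every admissible pair has $\E[U\mathbf 1_{K\ge2}]\le\frac1{(\lambda-1)e\log2}\le\frac1{\lambda-1}$. Its value is at least $\E[(1-U)^2+U^2]-\E[U\mathbf 1_{K\ge2}]\ge\frac12-\frac1{\lambda-1}$.
\end{proof}

\begin{remark}
The theorem explains why one should sum the first powers of the cross ratios. The sum of their $s$-th powers is $w(\M^{[s]})$. For any $s>1$, the case $\lambda=1/s$ shows that this sum can be arbitrarily close to $1$ while $\CI(\M)$ is arbitrarily close to $0$. In particular, no finite ratio between the largest and second largest diagonal products gives a guarantee that is independent of the size of the model.
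\end{remark}

\section{Connections to other work}\label{sec:connections}

\textbf{Perfect matchings.}
Positive diagonals are the perfect matchings of a bipartite graph, and a doubly stochastic $P$ is a fractional perfect matching. The number $n/\|P\|^2$ acts as a degree: it equals $k$ for the uniform weighting of a $k$-regular graph. \citet{Hall48} showed that a bipartite graph with a perfect matching and minimum degree $k$ has at least $k!$ of them. Theorem~\ref{thm:derangement} is a counterpart in which the hypothesis is only an average over the vertices. For regular graphs, Theorem~\ref{thm:polygon} is the bound of \citet{Sch98}, whose constants come from \citet{SV80}. Our theorem gives the optimal exponent for irregular graphs and for every real value of the degree. The extension of Schrijver's inequality by \citet{Gur11} is the main tool for Theorems~\ref{thm:polygon} and~\ref{thm:cross}.

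\medskip\noindent
\textbf{Information diagrams.}
\citet{HT01} showed that Shannon entropy, plotted against $\|p\|^2$, lies above the polygon through the uniform distributions. Lemma~\ref{lem:row} is modeled on their result, with Bethe entropy in place of Shannon entropy. The change is needed for sharpness. For large $n$, Inequality~\eqref{eq:basic} gives only $1/e$ in place of the constant $1/2$ in Corollary~\ref{cor:half}.

\medskip\noindent
\textbf{Belief propagation.}
The Bethe approximation to the permanent can concentrate on a single diagonal. \citet{WC10} studied this for matrices of the form $\M_x$, and \citet{Von13} gave a general criterion in terms of a spectral radius. The same spectral radius appears in our proof of Proposition~\ref{prop:lower}. There we bound it from below by the easy half of the variational formula of \citet{DV75}. The SK limit never concentrates in this way when $d(\M)>1$, and Theorem~\ref{thm:dominant} measures how diffuse it can remain.

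\medskip\noindent
\textbf{Greedy agents.}
For a fixed model with a unique leading diagonal, $\CI(\M^{[\lambda]})\to1$ as $\lambda\to\infty$ \citep{WWPS20}. Theorem~\ref{thm:dominant} shows that the guarantee valid for all sizes tends only to $1/2$. \citet{ZHL20} also found the exponent $1$ to be critical, for a different recursion in which the exponent is applied at every step.

\section{Conclusion}\label{sec:conclusion}

We have determined how much effectiveness is guaranteed by the number of positive diagonals of a model, and by the sum of its cross ratios. Both guarantees decay only logarithmically. For large models they stay near $1/2$ and $1/4$, respectively, until the count or the sum becomes exponential. Two finer questions remain open. We have determined $1/f(d)$ for $D_{k+1}<d<(k+1)!$ only up to $O(1/k)$. We also do not know the largest $W$ for which $w(\M)\le W$ implies $\CI(\M)\ge1/4$.

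\appendix
\section{Supplemental Material}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:critical}}]
Let $P=\Phi(\M)$, so that $\|P\|^2<n/(n-1)$. Let $Z$ be the set of positions where $P$ vanishes, and let $z=|Z|$. Cauchy--Schwarz gives $n^2\le(n^2-z)\|P\|^2$. Hence $z\le n-1$.

Suppose no two zeros share a row or a column. After permutations they all lie on the main diagonal and $p_{nn}>0$. Then $d(P)\ge D_n+D_{n-1}>D_n$.

Otherwise, after transposing and permuting if necessary, the last column has at least two zeros. Let $A$ be as in Lemma~\ref{lem:entropy}. Theorem~\ref{thm:vdw} and \eqref{eq:G} give
\begin{equation}\label{eq:gain}
\per\Phi(A)\ge\frac{n!}{n^n}\cdot\frac{G(n-2)}{G(n)}\ge\frac{n!}{n^n}\exp\Big(\frac1{n(n-2)}\Big).
\end{equation}

\emph{Choice of $Q$.} Let $V$ be the space of real matrices whose row and column sums vanish. Let $Y$ have the least norm among the elements of $V$ that equal $-1$ on $Z$. One such element is $nP-J_n$, so
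\[
a:=\|Y\|^2/n^2\le\|P\|^2-1<1/(n-1).
\]
The minimizer $Y$ is orthogonal to every element of $V$ that vanishes on $Z$. It is therefore the orthogonal projection onto $V$ of some matrix $-\Gamma$ supported on $Z$. It follows that $\|Y\|^2=-\langle Y,\Gamma\rangle=\sum_{ij}\gamma_{ij}$. Writing $r_i$ and $c_j$ for the row and column sums of $\Gamma$, the formula for the projection reads
\[
y_{ij}=-\gamma_{ij}+\frac{r_i+c_j}n-a .
\]
We claim that $\Gamma\ge0$. Suppose its least element $\gamma_{ij}$ is negative, so that $(i,j)\in Z$. The sums $r_i$ and $c_j$ together have at most $z+1\le n$ nonzero terms. Hence $r_i+c_j\ge n\gamma_{ij}$, and $-1=y_{ij}\ge-a$, which is false. This proves the claim.

Consequently $y_{ij}\ge-a>-1/(n-1)$ outside $Z$. So $Q=(J_n+Y)/n$ is doubly stochastic and $Q\prec P$.

\emph{Entropy of $Q$.} Let $h(y)=(1+y)\log(1+y)-y-y^2/2$. This function is non-increasing, since $h'(y)=\log(1+y)-y$. Also $h(-1)=1/2$, and for $0\le t<1$,
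\[
h(-t)=\sum_{\nu\ge3}\frac{t^\nu}{\nu(\nu-1)}\le\frac{t^3}{6(1-t)} .
\]
We use this with $t=1/(n-1)$ outside $Z$. Since $\sum y_{ij}=0$ and $n\ge4$,
\begin{align*}
n\log n-H(Q)&=\frac{\|Y\|^2}{2n}+\frac1n\sum_{ij}h(y_{ij})
\le\frac n{2(n-1)}+\frac{n-1}{2n}+\frac n{6(n-1)^2(n-2)}\\
&=1+\frac1{2n(n-1)}+\frac{n^2}{6(n-1)^2}\cdot\frac1{n(n-2)}\\
&\le1+\Big(\frac12+\frac8{27}\Big)\frac1{n(n-2)}\le1+\frac4{5n(n-2)} .
\end{align*}
Combining this with \eqref{eq:gain} and Lemma~\ref{lem:entropy},
\[
d(P)\ge\frac{n!}e\exp\Big(\frac1{5n(n-2)}\Big)\ge\frac{n!}e+\frac{(n-1)(n-3)!}{5e}>\frac{n!}e+\frac15>D_n .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:staircase}}]
We may assume $k\ge3$. Put $n=k+1$ and $\ell=\log(n!/d)\ge0$.

Suppose $d(\M)\le d$ and $\kappa=1/\CI(\M)>k$. Then $\M$ has order at least $n$, so \eqref{eq:basic} and its monotonicity give $\kappa\le ne^{-\ell/n}$. If $\ell\ge2$, this is at most $n-2+2/n<k$, which is impossible. So $\ell<2$ and $\kappa\le n-\ell+2/n$. This proves the upper bound on $1/f(d)$.

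For the lower bound, $J_k$ shows that $1/f(d)\ge k$. For $2\le z\le n$, let $P_z$ be obtained from $J_n/n$ by replacing its upper left $z\times z$ block with $\frac z{n(z-1)}(J_z-I)$. This matrix is doubly stochastic, and
\[
\|P_z\|^2=1+\frac{z^2}{n^2(z-1)}\le1+\frac{z+2}{n^2},\qquad\text{so}\qquad\frac1{\CI(P_z)}\ge n-\frac{z+2}n .
\]
By inclusion--exclusion, $d(P_z)/n!=\sum_{j=0}^n\frac{(-1)^j}{j!}\binom zj/\binom nj$. Comparing sampling with and without replacement shows that $\binom zj/\binom nj$ differs from $(z/n)^j$ by at most $j^2/n$. Thus $d(P_z)/n!=e^{-z/n}+O(1/n)$. Hence $d(P_z)\le n!\,e^{-(z-C)/n}$ for an absolute integer constant $C\ge2$.

Take $z=\lceil n\ell\rceil+C$. If $z\le n$, then $d(P_z)\le d$, and so $1/f(d)\ge n-\ell-O(1/n)$. If $z>n$, then $n-\ell\le k+O(1/n)$, and the bound $1/f(d)\ge k$ suffices. The last assertion follows from $\log d\sim k\log k$.
\end{proof}

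\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rect}}]
We may assume $m>n$. Let $r_i$ be the sum of row $i$ of $\TT$, so that $t_{ij}=r_il_{ij}$ and $\sum_ir_i=n$. Let $r'_j$ be the common row sum of the block containing column $j$. Then column $j$ of $\LL$ has sum $1/r'_j$.

We first show that $r_i\le1$. One round of SK iteration multiplies element $(i,j)$ by a factor that tends to $r'_j/r_i$. The iterates are bounded, so $m_{ij}>0$ implies $r'_j\le r_i$. Consider the union of the blocks with the largest row sum $r$. All positive elements of $\M$ in its columns lie in its rows. Since $\M$ has a positive diagonal, this union has no more columns than rows. The ratio of the two numbers is $r$, so $r\le1$.

Writing $L_i$ for the rows of $\LL$, we have $\CI(\M)=\frac1n\sum_ir_i\|L_i\|^2$. Also $d(\M)\ge d(\TT)$. We now use the standard device of padding to a square matrix.

\emph{First bound.} Take the direct sum of $\ell$ copies of $\TT$, and append $s=\ell(m-n)$ columns whose elements in each copy of row $i$ equal $(1-r_i)/s$. The result $Q$ is doubly stochastic and has at most $d(\TT)^\ell s!$ positive diagonals. In particular $d(\TT)\ge1$. Theorem~\ref{thm:bethe} gives
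\begin{equation}\label{eq:pad}
\ell\log d(\TT)+\log s!\ge\ell\sum_i\Big(\sum_jb(r_il_{ij})+s\,b\Big(\frac{1-r_i}s\Big)\Big).
\end{equation}
Use the expansion $b(t)=-t\log t-t+\sum_{\nu\ge2}\frac{t^\nu}{\nu(\nu-1)}$. For a probability vector $p$ and $0<r\le1$, it yields
\begin{align*}
\sum_jb(rp_j)-rB(p)&=-r\log r-\sum_{\nu\ge2}\frac{r-r^\nu}{\nu(\nu-1)}\sum_jp_j^\nu\ \ge\ b(r)\ \ge\ (1-r)\log(1-r),\\
s\,b\Big(\frac{1-r}s\Big)&\ge(1-r)(\log s-1)-(1-r)\log(1-r).
\end{align*}
So the right side of \eqref{eq:pad} is at least $\ell\sum_ir_iB(L_i)+s(\log s-1)$. Divide by $\ell$ and let $\ell\to\infty$. By Stirling's formula, Lemma~\ref{lem:row} and convexity,
\[
\log d(\TT)\ge\sum_ir_iB(L_i)\ge n\Lambda(\CI(\M)).
\]

\emph{Second bound.} Suppose $\CI(\M)<1/k$. We show that $d(\TT)>D_{k+1}$. The index is a weighted average over blocks, and $d(\TT)\ge1$ is a product over blocks. So we may assume that $\TT$ is a single block, which we again take to be $m\times n$, with index $1/\kappa<1/k$. If it is square, Theorem~\ref{thm:derangement} applies. Otherwise $r_i=n/m<1$, and appending $m-n$ columns with all elements $1/m$ gives a doubly stochastic $Q$.

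By the Birkhoff--von Neumann theorem for $Q$, the matrix $\TT$ is a convex combination of the $(0,1)$-matrices of its positive diagonals. If the weights are $\theta_\sigma$, then $1/\kappa\ge\|\TT\|^2/n\ge\sum\theta_\sigma^2\ge1/d(\TT)$. Hence $d(\TT)>k$, which settles $k\le2$.

Let $k\ge3$. We have $n\ge\kappa$, so $n\ge k+1$. By Jensen's inequality,
\[
H(Q)=\frac nm\sum_iH(L_i)+n\log\frac mn+(m-n)\log m\ge n\log\frac\kappa n+m\log m .
\]
Lemma~\ref{lem:entropy} and Theorem~\ref{thm:vdw} give $d(\TT)\,(m-n)!\ge m!\,(\kappa/n)^n$. Therefore
\[
d(\TT)\ge(n+1)\,n!\Big(\frac kn\Big)^n\ge(k+2)\,(k+1)!\Big(\frac k{k+1}\Big)^{k+1}\ge\frac{k+2}4\,(k+1)!>D_{k+1}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
Permute columns so that the main diagonal of $\M$ is leading, and let $P=\Phi(\M^{[\lambda]})$. Define a matrix $N$ by
\begin{equation}\label{eq:N}
N_{ii}=0,\qquad N_{ij}=(p_{ij}/p_{ii})^{1/\lambda}\quad(i\ne j).
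\end{equation}
The matrices $I+N$ and $\M$ have the same positive diagonals and cross ratios. So $\per(I+N)=w(\M)\le2$.

We claim that the spectral radius $\rho$ of $N$ is at most $1$. Suppose $\rho>1$. By the Perron--Frobenius theorem, $\det(I-N/\rho)=0$. The identity permutation contributes $1$ to this determinant, so the absolute values of the other terms sum to at least $1$. Thus $\per(I+N/\rho)\ge2$, and hence $\per(I+N)>2$, a contradiction.

For $r>1$, the vector $v=\sum_{\nu\ge0}(N/r)^\nu\mathbf 1$ is therefore finite and positive, and $Nv\le rv$. Put $u_i=1-p_{ii}$. When $u_i>0$, let $q_i$ be the probability vector with elements $q_{ij}=p_{ij}/u_i$ for $j\ne i$. Concavity of the logarithm gives
\[
\sum_{j:\,q_{ij}>0}q_{ij}\log\frac{N_{ij}v_j}{q_{ij}v_i}\le\log\frac{(Nv)_i}{v_i}\le\log r .
\]
Multiply by $\lambda u_i$ and sum over $i$. The terms involving $v$ add up to $\lambda\sum_{ij}p_{ij}(\log v_j-\log v_i)$, which is zero because $P$ is doubly stochastic. Moreover, $\lambda\log(N_{ij}/q_{ij})=\log\frac{u_i}{1-u_i}-(\lambda-1)\log q_{ij}$. Letting $r\to1$, we obtain
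\begin{equation}\label{eq:flow}
\sum_{i:\,u_i>0}u_i\Big(\log\frac{u_i}{1-u_i}+(\lambda-1)H(q_i)\Big)\le0 .
\end{equation}

Choose $i$ uniformly at random and set $U=u_i$. If $u_i=0$, set $K=1$. Otherwise, Theorem~\ref{thm:HT} provides a random $K$, taking at most two values, with $\E[1/K\mid i]=\|q_i\|^2$ and $\E[\log K\mid i]\le H(q_i)$. Since $\lambda\ge1$, Inequality~\eqref{eq:flow} shows that $(U,K)$ is $\lambda$-admissible. Its value is $\|P\|^2/n=\CI(\M^{[\lambda]})$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:layers}}]
Choose a $\lambda$-admissible pair of value less than $c(\lambda)+\epsilon$. Mixing in a small atom at $(\frac13,1)$ makes \eqref{eq:admissible} strict. After a further small perturbation, the pair takes values $(u_a,k_a)$ with probabilities $\theta_a>0$ for $a=1,\dots,s$, where all $\theta_a$ and all $u_a\in(0,1)$ are rational. We can do this so that \eqref{eq:admissible} stays strict and the value stays below $c(\lambda)+\epsilon$.

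Fix an integer $F$ such that each $n_a=F/u_a$ is an integer with $n_a\ge k_a$. Let $\ell\to\infty$ through integers for which each $\ell_a=\ell\theta_au_a$ is an integer. Arrange the indices in a ring of layers: first $\ell_1$ layers of type $1$, then $\ell_2$ layers of type $2$, and so on. A layer of type $a$ has $n_a$ indices. There are $n=\ell F$ indices in all, and a fraction $\theta_a$ of them have type $a$.

Define $P$ as follows. An index $i$ of type $a$ has $p_{ii}=1-u_a$. The other positive elements of row $i$ lie in the columns of the next layer:
\begin{itemize}
\item If a layer of type $a$ is not the last of its type, the block from it to the next layer is $u_a/k_a$ times a circulant $(0,1)$-matrix with $k_a$ ones in each row and column.
\item If it is the last of its type, and the next layer has type $a'$, every element of the block equals $u_a/n_{a'}$.
\end{itemize}
All rows sum to $1$. Each block has total mass $F$, spread equally over its columns, so a column of type $a$ receives $F/n_a=u_a$ from the preceding layer. Hence $P$ is doubly stochastic.

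Set $\M=P^{[1/\lambda]}$. Then $\CI(\M^{[\lambda]})=\|P\|^2/n$. Only a bounded number of rows lie in last layers, so this index tends to the value of the pair.

It remains to show that $w(\M)\to1$. With $N$ as in \eqref{eq:N}, we have $w(\M)\le\per(I+N)$. All rows of $N$ in one layer have the same sum. In a last layer, this sum is a positive constant independent of $\ell$. In any other layer of type $a$, it is $k_a^{1-1/\lambda}\big(u_a/(1-u_a)\big)^{1/\lambda}$. Let $R$ be the product of these sums over all layers. Since \eqref{eq:admissible} is strict,
\[
\lambda\log R=\ell\sum_a\theta_au_a\Big(\log\frac{u_a}{1-u_a}+(\lambda-1)\log k_a\Big)+O(1)\longrightarrow-\infty .
\]
Weight each walk by the product of the elements of $N$ along it. Then $R$ is the total weight of the walks that start at a given index of the first layer and go once around the ring.

A permutation with positive product in $I+N$ maps the non-fixed indices of each layer injectively to those of the next. It therefore has the same number $j$ of non-fixed indices in every layer. It is determined by the $j$ non-fixed indices of the first layer, together with the walk once around the ring that it traces from each of them. Its product is the product of the weights of these walks. Consequently,
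\[
\per(I+N)\le\sum_{j=0}^{n_1}\binom{n_1}jR^j=(1+R)^{n_1}\longrightarrow1,
\]
because $n_1$ does not depend on $\ell$.
\end{proof}

\end{document}
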